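# Contextual Budget Allocation with Censored Semi-Bandit Feedback: Minimax Regret below $\sqrt T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online budget allocation over $K$ tasks with contexts and adversarial rewards. A task that receives a budget share $x$ is completed with known probability $F_k(x)$, and only then is its reward earned and observed. Bachoc, Cesa-Bianchi, Cesari and Colomboni obtained polylogarithmic regret for i.i.d. rewards under diminishing returns, and left the contextual problem open. For power curves $F_k(x)=x^a$ and $N\ge KT$ policies, we show that the minimax regret at long horizons is
$$\Theta\Big((KT)^{\frac a{1+a}}\big(\log N/\log(T/\log N)\big)^{\frac1{1+a}}\Big),$$
with constants depending only on $a$. Thus square-root curves allow regret $T^{1/3}$ against an adversary, with no gap, margin or realizability assumption, and this is optimal even for i.i.d. data. For arbitrary nondecreasing curves, an explicit modulus determines the minimax regret up to a factor $K^3\log T$ and an additive $\log N$ term. For power curves and infinite classes of entropy $\varepsilon^{-d}$, the optimal exponent of $T$ is $\kappa/(1+\kappa)$, where $\kappa=\max\{a,\,ad,\,d/2,\,d-1\}$.

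## 1 Introduction

In a contextual bandit problem, a learner sees side information, acts, and observes only the outcome of its own action. Against $N$ policies, the standard regret guarantee has order $\sqrt{T\log N}$ (Auer et al., 2002). Faster rates usually need stochastic rewards and a gap or margin condition. We show that diminishing returns can replace these conditions.

We work in the model of Bachoc et al. (2025), where a budget is split among tasks and only completed tasks reveal their rewards. Both of their motivating applications come with side information.

- In crowdsourcing, the value of a worker depends on the job. A worker who is useless on most jobs may be the best one for a rare type.
- In autobidding, the value of an impression depends on the user, and it drifts over time.

For i.i.d. rewards with positive means, they prove an instance-dependent $O((\log T)^2)$ bound under diminishing returns. They list contexts and time-varying budgets as open problems. We find that fast rates survive both changes, and adversarial rewards too. The optimal rate, however, becomes a power of $T$ that depends on the curves near zero.

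### 1.1 Setting

Let $K\ge2$, and let $\Delta_K$ be the probability simplex, with vertices $e_1,\dots,e_K$. The curves $F_1,\dots,F_K:[0,1]\to[0,1]$ are known and nondecreasing, and $F(x)=(F_k(x_k))_{k\in[K]}$.

> **Learning protocol.** For $t=1,\dots,T$:
> 1. The environment picks a context $\xi_t$ and rewards $G_t\in[0,1]^K$, possibly depending on the past, and reveals $\xi_t$.
> 2. The learner picks $X_t\in\Delta_K$, possibly at random.
> 3. Independently for each $k$, $B_{t,k}\sim\mathrm{Bernoulli}(F_k(X_{t,k}))$ is drawn.
> 4. The learner observes all $B_{t,k}$ and $Y_{t,k}=B_{t,k}G_{t,k}$, and gains $\sum_kY_{t,k}$.

A policy maps contexts to $\Delta_K$. The regret against a known class $\Pi$ of policies is
$$R_T=\sup_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big\langle G_t,\,F(\pi(\xi_t))-F(X_t)\big\rangle .$$
Let $R_T^\star(\Pi)$ be its minimax value. Let $R^\star_T(N)$ be the supremum of $R^\star_T(\Pi)$ over all context spaces and all classes with $|\Pi|\le N$. An environment is *stochastic* if the pairs $(\xi_t,G_t)$ are i.i.d. and the rewards are independent Bernoulli variables given the context. We leave measurability conditions implicit.

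The distance between two policies is $\sup_\xi\|F(\pi(\xi))-F(\pi'(\xi))\|_\infty$. The entropy $H(\varepsilon)$ is the logarithm of the least number of sets of diameter at most $\varepsilon$ that cover $\Pi$.

Let $\mathcal P$ be the convex hull of $F(\Delta_K)$. By randomizing, the learner can realize any vector of completion probabilities in $\mathcal P$. For $\mu\in[0,\infty)^K$ and $p\in\mathcal P$, put
$$V(\mu)=\sup_{p\in\mathcal P}\langle\mu,p\rangle,\qquad \operatorname{gap}_\mu(p)=V(\mu)-\langle\mu,p\rangle .$$
*Power curves* are $F_k(x)=x^a$ for a common $a\in(0,1)$. The symbols $c_a,C_a$ denote positive constants that depend only on $a$.

### 1.2 Our contributions

- For power curves, we determine the minimax regret in $K$, $T$ and $N$ up to constants, including the logarithms (Theorems 1 and 2). The algorithm is explicit and also handles adversarial budgets.
- For power curves and a fixed finite class, the regret stays bounded as $T\to\infty$. For fixed $K$, the best such bound has order $N^a$ (Proposition 1).
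- For arbitrary curves and arbitrary classes, we bound the regret through a geometric modulus (Theorem 3). For finite classes this gives the optimal rate for every family of curves, up to the factors stated in Theorem 4.
- For power curves, we find the optimal exponent for every polynomial growth of entropy (Theorem 5).

All upper bounds hold against adaptive adversaries. All lower bounds on $R_T^\star(N)$ hold in stochastic environments.

### 1.3 Techniques and challenges

**Why standard methods stop at $\sqrt T$.** EXP4 draws a policy and follows it. With the two constant policies $e_1$ and $e_2$, any such learner faces a two-armed bandit. The analysis of Bachoc et al. does not transfer either. It relies on every task being completed at a linear rate, whereas here a task may be worthless on almost every context.

**Diminishing-returns regime.** We play the weighted average of the recommended allocations. By concavity, this earns more than the average policy, and the surplus pays for the variance of the importance-weighted estimates.

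The surplus cannot pay for very large importance ratios. We clip them at a level $L$ and credit the clipped part with the largest possible reward, which costs only $KL^{-1/a}$ per round. The surplus grows superlinearly in the ratio, so the learning rate can exceed $1/L$ by a logarithm. This is needed to match the lower bound.

**General upper bound.** The learner forecasts the rewards and plays a near-optimal response that explores as much as possible. Statistical tests, one for each link of a chain of covers of $\Pi$, bet against the forecasts using the censored observations. A minimax argument produces forecasts that defeat all tests. Each cell of a cover is represented by a nearly best member under the current forecast. The comparator's suboptimality then pays for the variance at every scale.

**Lower bounds.** We hide $M$ profitable context–task pairs among many worthless ones. Under power curves, a learner that wastes $r$ per round completes a typical idle task about once in $(K/r)^a$ visits. Its regret is therefore at least of order $\min\{rT,\,M(K/r)^a\}$. The same construction works for general curves.

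### 1.4 Related work

The closest work is Bachoc et al. (2025). Montanari et al. (2026) study a censored model with unknown parametric curves. Lattimore et al. (2014) and Dagan and Crammer (2018) obtain (poly)logarithmic regret for unknown capped-linear curves. These models are stochastic and have no policy class.

With full information, curved action sets give logarithmic regret (Huang et al., 2017), in particular for nonnegative gains (Molinaro, 2020). Algorithm 1 combines the averaging rule of Kivinen and Warmuth (1999) with an optimistic bias in the spirit of Kocák et al. (2014). Proposition 1 uses the potential of Audibert and Bubeck (2009).

Our modulus is a one-coordinate relative of the decision-estimation coefficient (Foster et al., 2021, 2023). Abstract upper bounds for finite classes and adversarial rewards are known in terms of such coefficients (Lattimore and György, 2021; Foster et al., 2022). We add an explicit formula, lower bounds that match in both $T$ and $\log N$, and a multiscale version.

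Acting on reward forecasts follows Foster and Rakhlin (2020) and Noarov et al. (2023). Our forecasts adapt defensive forecasting (Vovk et al., 2005) and the minimax proof of calibration (Hart, 2022). Chaining under partial feedback appears in Cesa-Bianchi et al. (2017) and Foster and Krishnamurthy (2018), with rates no faster than $\sqrt T$. The hard instances build on apple tasting (Helmbold et al., 2000) and on the product construction of Agarwal et al. (2012).

## 2 Algorithm and optimal regret rate under diminishing returns

Throughout this section the curves are power curves.

> **Algorithm 1.** Input: a class $\Pi$ of $N$ policies and a level $L\ge K$. Set $\eta=\frac{(1-a)^2\log(eL/K)}{20L}$, and let $w_1$ be uniform on $\Pi$. In round $t$:
> 1. Play $X_t=\sum_\pi w_t(\pi)\,\pi(\xi_t)$.
> 2. Let $p_k=X_{t,k}^a$ and $y_k(\pi)=(\pi_k(\xi_t)/X_{t,k})^a$, with $0/0=1$. Compute
> $$\hat r_t(\pi)=\sum_k Y_{t,k}\big(\min\{y_k(\pi),L\}-1\big)+\sum_kp_k\,(y_k(\pi)-L)_+ .$$
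> 3. Set $w_{t+1}(\pi)\propto w_t(\pi)e^{\eta\hat r_t(\pi)}$.

Each round takes $O(NK)$ operations.

**Theorem 1.** *In every environment, Algorithm 1 satisfies*
$$R_T\le\frac{20\,L\log N}{(1-a)^2\log(eL/K)}+3KT\,L^{-1/a}.$$

*Proof sketch.* In expectation, $\hat r_t(\pi)$ overestimates the instantaneous regret against $\pi$. In the expansion of $e^{\eta\hat r_t}$, the first- and second-order terms together are dominated by multiples of $y_k^{1/a}-1$, which have mean zero under $w_t$. Only the optimistic credit remains. The full proof is in Appendix A. ∎

**Theorem 2.** *Let $N\ge KT$ and $T\ge C_aK^{2/a}\log N$. Up to factors depending only on $a$,*
$$R_T^\star(N)\ \asymp\ (KT)^{\frac a{1+a}}\left(\frac{\log N}{\log(T/\log N)}\right)^{\frac1{1+a}}.$$
*Algorithm 1 attains this rate for a suitable $L$. The lower bound holds in stochastic environments whose optimal policy belongs to the class.*

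The proof is in Appendix C. Some lower bound on $N$ is necessary, because small classes behave differently.

**Proposition 1.** *For every $T$, $R^\star_T(N)\le C_aKN^a$. If $C_aK\le N\le(KT)^{1/(1+a)}$, then $R_T^\star(N)\ge c_aN^a$.*

**Remark 1 (Varying budgets).** Suppose that round $t$ has an announced budget $b_t\le1$, and that policies recommend shares of it. With $p_k=(b_tX_{t,k})^a$, the relations (2) below still hold, and so does Theorem 1.

**Remark 2 (Interior policies).** If every policy gives every task at least $L^{-1/a}$, nothing is clipped, and the term $3KTL^{-1/a}$ disappears. So the polynomial rate comes entirely from allocations near the boundary.

**Comparison with other feedback models.** Let $f(x)=\sum_kg_kx_k^a$ with $g\in[0,1]^K$. Cauchy–Schwarz gives $\nabla f\nabla f^\top\preceq-\frac a{1-a}K^{1-a}\nabla^2f$. Hence $f$ is exp-concave, and with full feedback weighted averaging has regret at most $\frac a{1-a}K^{1-a}\log N$. When only the total reward is seen, Bachoc et al. (2025, Theorem 2) prove regret at least $\sqrt T/140$ for $K=2$ and $a=1/2$, using two instances without contexts. For these parameters and $N=T^2$, the three models are separated:

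| Full feedback | Censored semi-bandit | Total reward only |
|---|---|---|
| $O(\log T)$ | $\Theta(T^{1/3})$ | $\Omega(\sqrt T)$ |

## 3 Analysis for arbitrary curves and matching lower bounds

The curves are now arbitrary, and may be nonconcave or discontinuous. For $r>0$, let
$$q_k(\mu,r)=\sup\{p_k:\ p\in\mathcal P,\ \operatorname{gap}_\mu(p)\le r\}$$
be the largest rate at which task $k$ can be observed while wasting at most $r$ per round. For $k\in[K]$, $\mu\in[0,1]^K$ and $P,P'\in\mathcal P$, write
$$\delta=P_k-P'_k,\qquad s=\max\{r,\operatorname{gap}_\mu(P),\operatorname{gap}_\mu(P')\}.$$
Call $(k,\mu,P,P')$ an *$(r,\varepsilon)$-witness* if $s<\delta\le\varepsilon$ and $\mu_k\varepsilon\ge r$. Define
$$\Gamma(r,\varepsilon)=\sup_{(r,\varepsilon)\text{-witnesses}}\ \frac{\delta}{q_k(\mu,r)}\Big(1+\frac{\mu_k\delta}{s}\Big),\qquad \Gamma(r)=\Gamma(r,1),\tag{1}$$
with $\sup\emptyset=0$. A witness is a pair of competitive actions that disagree on task $k$. Its value in (1) measures the regret paid per unit of information needed to choose between them.

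Mixing $P$ with a nearly optimal point shows that $q_k(\mu,r)\ge r\delta/s$. Hence $\Gamma(r,\varepsilon)\le2\varepsilon/r$ for all curves.

**Theorem 3.** *Let $r>0$, $J\ge1$, and $1=\varepsilon_0\ge\dots\ge\varepsilon_J\ge0$ with $\varepsilon_J\le r$. For all curves and every class with $H(\varepsilon_J)<\infty$,*
$$R_T^\star(\Pi)\le3K^2J\,rT+2K^3J^2\sum_{j=1}^J\Gamma(r,\varepsilon_{j-1})H(\varepsilon_j)+1 .$$

The algorithm and the proof are in Appendix B. For finite classes, the bound is nearly tight for every family of curves.

**Theorem 4.** *Let $N>T$ and $\Psi=\inf_{r>0}\{rT+\Gamma(r)\log N\}$. There is a universal constant $c>0$ such that, for all curves,*
$$c\,\frac{\Psi-20\log N}{\log(T+1)}\ \le\ R_T^\star(N)\ \le\ 2K^3\Psi+1 .$$

*Proof sketch.* The upper bound is Theorem 3 with one scale. For the lower bound, a witness yields two mean vectors that differ only in coordinate $k$. Every action that is good for the first is bad for the second, and reveals little about which one is true. The full proof is in Appendix C. ∎

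Strong concavity alone therefore does not determine the rate.

**Corollary 1.** *Fix concave curves, and let constants depend on them.*

1. *If every $F_k$ is Lipschitz and strongly concave, with $F_k(0)>0$, then $R_T^\star(N)=O(\log N)$.*
2. *Suppose $F_1(0)=0<F_1(1)$, $F_1'(0)<\infty$ and $F_2'(1)>0$. If $N>T$ and $T/\log N$ is large, then $R^\star_T(N)$ has order $\sqrt{T\log N}$, up to a factor $\log T$.*

The second case includes the strongly concave curves $1-e^{-x}$. We turn next to infinite classes.

**Theorem 5.** *Fix $K$, power curves, and $d>0$. Put $\kappa=\max\{a,\,ad,\,d/2,\,d-1\}$. Up to constants and powers of $\log T$,*
$$\sup\big\{R^\star_T(\Pi):\ H(\varepsilon)\le\varepsilon^{-d}\text{ for all }\varepsilon\in(0,1]\big\}\ \asymp\ T^{\kappa/(1+\kappa)}.$$

The terms $d/2$ and $d-1$ give the exponents of full-information online regression (Rakhlin and Sridharan, 2014). The terms $a$ and $ad$ come from hidden tasks. Corollary 1 and Theorem 5 are proved in Appendix D.

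## 4 Conclusions, limitations and future work

Power-law diminishing returns give regret below $\sqrt T$ without any statistical assumption. For every family of curves, the worst finite policy classes are about as hard with stochastic rewards as with adversarial ones.

The lower bounds concern the worst class of a given size or entropy, and a particular class can be easier. Theorem 4 does not determine the dependence on $K$. Algorithm 2 is not computationally efficient. For infinite classes, we show that Theorem 3 is tight only for power curves. Class-by-class characterizations and delayed completions remain open.

## References

- Agarwal, Dudík, Kale, Langford, Schapire (2012). Contextual bandit learning with predictable rewards. *AISTATS*.
- Audibert, Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
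- Bachoc, Cesa-Bianchi, Cesari, Colomboni (2025). Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844.
- Cesa-Bianchi, Gaillard, Gentile, Gerchinovitz (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.
- Dagan, Crammer (2018). A better resource allocation algorithm with semi-bandit feedback. *ALT*.
- Foster, Golowich, Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, Krishnamurthy (2018). Contextual bandits with surrogate losses: margin bounds and efficient algorithms. *NeurIPS*.
- Foster, Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Foster, Rakhlin, Sekhari, Sridharan (2022). On the complexity of adversarial decision making. *NeurIPS*.
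- Hart (2022). Calibrated forecasts: the minimax proof. Preprint.
- Helmbold, Littlestone, Long (2000). Apple tasting. *Information and Computation*.
- Huang, Lattimore, György, Szepesvári (2017). Following the leader and fast rates in online linear prediction. *JMLR*.
- Kivinen, Warmuth (1999). Averaging expert predictions. *EuroCOLT*.
- Kocák, Neu, Valko, Munos (2014). Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*.
- Lattimore, Crammer, Szepesvári (2014). Optimal resource allocation with semi-bandit feedback. *UAI*.
- Lattimore, György (2021). Mirror descent and the information ratio. *COLT*.
- Molinaro (2020). Curvature of feasible sets in offline and online optimization. arXiv:2002.03213.
- Montanari, Fiegel, Pla, Saha, Perchet (2026). Learning to allocate resources with censored feedback. arXiv:2602.06565.
- Noarov, Ramalingam, Roth, Xie (2023). High-dimensional prediction for sequential decision making. Preprint.
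- Rakhlin, Sridharan (2014). Online nonparametric regression. *COLT*.
- Vovk, Takemura, Shafer (2005). Defensive forecasting. *AISTATS*.

## A Upper bounds under diminishing returns: missing details

Let $\mathbb E_t$ denote expectation given the past, $\xi_t$ and $G_t$. Fix a round, and write $g=G_t$ and $\nu=K^{1-a}$. Let $\mathbb E_w$ be the average over $\pi\sim w_t$. Since the learner plays the weighted average,
$$\mathbb E_w\,y_k^{1/a}=1,\qquad p_ky_k\le1,\qquad\sum_kp_k\le\nu,\qquad\sum_kp_ky_k\le\nu.\tag{2}$$

**Lemma 1.** *The function $\phi(y)=a(y^{1/a}-1)-(y-1)$ is nondecreasing on $[1,\infty)$, and for all $y\ge0$,*
$$\phi(y)\ge\frac{1-a}2\cdot\frac{(y-1)^2}{\max\{1,y\}^a}.$$

*Proof.* Monotonicity follows by differentiation. The quantity $(y^b-1)/b=\int_1^yz^{b-1}dz$ is nondecreasing in $b>0$, and $1/a\ge2-a$. So $\phi(y)\ge\frac{y^{2-a}-1}{2-a}-(y-1)$. The right side and its derivative vanish at $1$, and its second derivative is $(1-a)y^{-a}$. Taylor's theorem gives the claim. ∎

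**Proof of Theorem 1.** Put $\theta=\eta L$ and $x=(1-a)\log(L/K)\ge0$. Then $\theta\le(1-a)(1+x)/20$, so
$$5\theta e^{2\theta}\le(1-a)\tfrac{1+x}4e^{(1+x)/10}\le(1-a)e^x.$$
Equivalently,
$$5\eta e^{2\theta}\nu L^a\le1-a.\tag{3}$$

*Step 1: exponential moment.* For a fixed policy, define
$$u_k=\min\{y_k,L\}-1,\qquad\beta=\sum_kp_k(y_k-L)_+,$$
$$A=\sum_kp_kg_k(e^{\eta u_k}-1),\qquad Q=\sum_kp_kg_ku_k^2 .$$
Convexity gives $e^{\eta g_ku_k}-1\le g_k(e^{\eta u_k}-1)$. Since completions are independent, $\mathbb E_te^{\eta\hat r_t}\le e^{A+\eta\beta}$.

We have $|\eta u_k|\le\theta$. Taylor's theorem, Cauchy–Schwarz, (2) and (3) give
$$A\le\eta\sum_kp_kg_ku_k+\tfrac12\eta^2e^\theta Q,\qquad A^2\le\eta^2e^{2\theta}\nu Q,\qquad A_++\eta\beta\le\eta e^\theta\sum_kp_ky_k\le1 .$$
Now use $e^z\le1+z+z^2$ for $z\le1$, together with $(A+\eta\beta)^2\le2A^2+2\eta\beta$. This yields
$$\mathbb E_te^{\eta\hat r_t}\le1+\eta\sum_kp_kg_k\Big(u_k+\tfrac52\eta e^{2\theta}\nu u_k^2\Big)+3\eta\beta .$$
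By Lemma 1, $u_k^2\le\frac{2L^a}{1-a}\phi(y_k)$. By (3), the bracket is then at most $y_k-1+\phi(y_k)=a(y_k^{1/a}-1)$. This has mean zero under $w_t$.

*Step 2: the optimistic credit.* If $y_k>L$, then $p_k<1/L$ and $y_k\le y_k^{1/a}L^{1-1/a}$. Hence $p_k(y_k-L)_+\le L^{-1/a}y_k^{1/a}$ in all cases, and $\mathbb E_w\beta\le KL^{-1/a}$. Therefore
$$\mathbb E_t\mathbb E_we^{\eta\hat r_t}\le1+3\eta KL^{-1/a}.$$

*Step 3: conclusion.* Since $w_{T+1}(\pi)\le1$,
$$\eta\sum_t\hat r_t(\pi)\le\log N+\sum_t\log\mathbb E_we^{\eta\hat r_t}.$$
Also $\mathbb E_t\hat r_t(\pi)\ge\sum_kp_kg_k(y_k-1)$, which is the instantaneous regret against $\pi$. Taking expectations and using Jensen's inequality gives $R_T\le\eta^{-1}\log N+3KTL^{-1/a}$. ∎

**Proof of the upper bound in Proposition 1.** For $\gamma\ge2K$ and $R\in\mathbb R^\Pi$, define
$$\Phi(R)=\min_{z>\max_\pi R_\pi}\Big\{z+\frac{a\gamma}{1-a}\sum_\pi\Big(\frac\gamma{z-R_\pi}\Big)^{(1-a)/a}\Big\}.$$
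At the minimizer, the numbers $w_\pi=(\gamma/(z-R_\pi))^{1/a}$ sum to one. Moreover $\Phi(R)\ge\max_\pi R_\pi$ and $\Phi(0)=\gamma N^a/(1-a)$.

Start from $R=0$. In each round, play the $w$-average of the recommendations, and add the unbiased regret estimate $\hat r_\pi=\sum_kY_{t,k}(y_k(\pi)-1)$ to $R_\pi$.

Since $w_\pi^a\max\{1,y_k(\pi)\}\le1$, the number $\zeta_\pi=w_\pi^a\hat r_\pi/\gamma$ lies in $[-\frac12,\frac12]$. Keeping $z$ fixed and expanding $(1-\zeta_\pi)^{-(1-a)/a}$ gives
$$\Phi(R+\hat r)-\Phi(R)\le\sum_\pi w_\pi\hat r_\pi+\frac{C_a}\gamma\sum_\pi w_\pi^{1+a}\hat r_\pi^2 .$$
By (2), the first sum equals $-\sum_kY_{t,k}\mathbb E_w\phi(y_k)$. By Cauchy–Schwarz and Lemma 1,
$$w_\pi^a\hat r_\pi^2\le\frac{2K}{1-a}\sum_kY_{t,k}\phi(y_k(\pi)).$$
So $\Phi$ never increases when $\gamma/K$ is a large enough constant depending on $a$. Hence $R_T\le\Phi(0)$. ∎

## B General upper bound: proof of Theorem 3

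Put $n=KJ$ and $\gamma_j=2Kn\,\Gamma(r,\varepsilon_{j-1})$. By taking common refinements, choose nested partitions $\mathcal S_0=\{\Pi\},\mathcal S_1,\dots,\mathcal S_J$ such that cells of $\mathcal S_j$ have diameter at most $\varepsilon_j$ and $\log|\mathcal S_j|\le JH(\varepsilon_j)$. Cells at different levels are regarded as distinct.

Given the current context and a forecast $m\in[0,1]^K$, set $\mu=m/n$ and define the following objects.

- **Response.** For each $k$, pick a point of $\mathcal P$ with $\operatorname{gap}_\mu\le r$ whose $k$-th coordinate is at least $q_k(\mu,r)/2$. Let $p=p(m)$ be the average of these points. Then $\operatorname{gap}_\mu(p)\le r$ and $p_k\ge q_k(\mu,r)/(2K)$.
- **Representatives.** The cell of level $0$ has representative $p$. Any other cell $S$ has a representative $P^S\in\{F(\pi(\xi_t)):\pi\in S\}$ whose $\operatorname{gap}_\mu$ is within $r$ of the infimum over this set.
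- **Tests.** For a task $k$ and a cell $S\in\mathcal S_j$ with parent $S^-$, put $v=P^S_k-P_k^{S^-}$. Call $(k,S)$ *active* if $k$, $\mu$ and the two representatives, in one of the two orders, form an $(r,\varepsilon_{j-1})$-witness. Let $\theta_{k,S}=v/(\gamma_jp_k)$ if $(k,S)$ is active, and $\theta_{k,S}=0$ otherwise. Put
$$\lambda_{k,S}=\frac{e^{\theta_{k,S}}-1}{1+p_km_k(e^{\theta_{k,S}}-1)}.$$
- **Truncation.** Let $j_k$ be the least $j\ge0$ with $\mu_k\varepsilon_j<r$, and put $\rho_k=\varepsilon_{j_k}$. Such a $j$ exists because $\mu_k\le1/2$ and $\varepsilon_J\le r$.

For an active pair, (1) and the lower bound on $p_k$ give
$$|\theta_{k,S}|\le1,\qquad\gamma_jp_km_k\theta_{k,S}^2=\frac{n\mu_kv^2}{\gamma_jp_k}\le s,\tag{4}$$
where $s$ is the quantity attached to its witness. In particular $|\lambda_{k,S}|\le2$.

Let $\bar A=1+2\sum_j\gamma_j$. Fix a finite grid $\mathcal M\subset[0,1]^K$ within $\ell_1$-distance $1/(\bar AT)$ of every point of the cube.

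> **Algorithm 2.** For each $k\in[K]$ and $j\in[J]$, keep a distribution $w^{k,j}$ on $\mathcal S_j$, initially uniform. In round $t$:
> 1. For $m\in\mathcal M$, let $A_k(m)=\rho_k+p_k\sum_j\gamma_j\sum_{S\in\mathcal S_j}w^{k,j}(S)\lambda_{k,S}$.
> 2. Draw $m$ from a distribution on $\mathcal M$ under which $\mathbb E\langle A(m),g-m\rangle\le1/T$ for all $g\in[0,1]^K$.
> 3. Play a random allocation with completion probabilities $p(m)$.
> 4. Multiply $w^{k,j}(S)$ by $\Lambda_{k,S}=1+\lambda_{k,S}(Y_{t,k}-p_km_k)$ and normalize.

*Step 1: the algorithm is well defined.* The payoff $\langle A(m),g-m\rangle$ is affine in $g$, and $\|A(m)\|_\infty\le\bar A$. Against any distribution of $g$ on $\{0,1\}^K$, the grid point closest to its mean has expected payoff at most $1/T$. The finite minimax theorem therefore provides the distribution in line 2. Also, dropping indices,
$$\Lambda=\frac{1+Y(e^\theta-1)}{1+pm(e^\theta-1)}>0 .$$

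*Step 2: no test wins.* For $Y\in[0,1]$ we have $1+Y(e^\theta-1)\ge e^{\theta Y}$. For $|\theta|\le1$ we have $e^\theta-1\le\theta+\theta^2$. Hence
$$\log\Lambda\ge\theta(Y-pm)-pm\theta^2.$$

Fix $\pi\in\Pi$, let $S_j$ be its cell at level $j$, and write $\theta_{k,j}=\theta_{k,S_j}$. The final weight of $S_j$ is at most one, and $\log(1+z)\le z$. Therefore
$$\sum_t\log\Lambda_{k,S_j}\le\log|\mathcal S_j|+\sum_t\sum_{S\in\mathcal S_j}w^{k,j}(S)\lambda_{k,S}(Y_{t,k}-p_km_k).$$
Given the past, $\xi_t$, $g=G_t$ and $m$, the mean of $Y_{t,k}$ is $p_kg_k$. Define
$$Z_t=\langle\rho,g-m\rangle+\sum_{k,j}\gamma_jp_k\big(\theta_{k,j}(g_k-m_k)-m_k\theta_{k,j}^2\big).$$
Multiply the previous inequality by $\gamma_j$, sum over $k$ and $j$, and take expectations. Since $G_t$ is fixed before $m$ is drawn,
$$\mathbb E\sum_tZ_t\le K\sum_j\gamma_j\log|\mathcal S_j|+\mathbb E\sum_t\langle A(m),g-m\rangle\le K\sum_j\gamma_j\log|\mathcal S_j|+1.\tag{5}$$

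*Step 3: one round of regret.* Let $P=F(\pi(\xi_t))$ and $s^*=r+\operatorname{gap}_\mu(P)$. Every representative $P^{S_j}$ has gap at most $s^*$. With $v_{k,j}=P_k^{S_j}-P_k^{S_{j-1}}$, write
$$P_k-p_k=\sum_{j=1}^{j_k}v_{k,j}+\big(P_k-P_k^{S_{j_k}}\big).$$
Multiply by $g_k-m_k$ and bound each term.

- The last term contributes at most $\rho_k(g_k+m_k)\le\rho_k(g_k-m_k)+2nr$.
- If $j\le j_k$ and $(k,S_j)$ is inactive, then $\mu_k\varepsilon_{j-1}\ge r$ and $|v_{k,j}|\le\varepsilon_{j-1}$. So the witness condition that fails is $s<\delta$, and the contribution is at most $|v_{k,j}|\le s^*$.
- If $(k,S_j)$ is active, then by (4) the contribution is at most $s^*$ plus the $(k,j)$ term of $Z_t$.

Pairs with $j>j_k$ are inactive. Summing gives $\langle g-m,P-p\rangle\le Z_t+ns^*+2Knr$. On the other hand,
$$\langle m,P-p\rangle=n\big(\operatorname{gap}_\mu(p)-\operatorname{gap}_\mu(P)\big)\le n(2r-s^*).$$
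Thus $\langle g,P-p\rangle\le Z_t+2(K+1)nr\le Z_t+3K^2Jr$. Summing over $t$ and using (5) proves the theorem. ∎

## C Lower bounds: proofs of Theorems 2 and 4

Let $\mathrm{kl}$ denote the relative entropy between Bernoulli laws.

**Lemma 2.** *Let $\mu^0,\dots,\mu^\ell\in[0,1]^K$, $0<r\le D$ and $I>0$. Suppose that every $p\in\mathcal P$ with $\operatorname{gap}_{\mu^0}(p)\le r$ satisfies*
$$\min_{j\in[\ell]}\operatorname{gap}_{\mu^j}(p)\ge D,\qquad\frac1\ell\sum_{j=1}^\ell\sum_kp_k\,\mathrm{kl}(\mu^0_k,\mu_k^j)\le I .$$
*Let $n=\lceil D/r\rceil$. For every integer $M\ge1$, there is a class of at most $(n\ell+1)^M$ policies against which every learner has regret at least $\frac1{65}\min\{rT,MD/I\}$ in some stochastic environment. If optimal allocations for $\mu^0,\dots,\mu^\ell$ exist, the policies use only these.*

*Proof.* Let $\tau=\min\{T/(Mn),1/(8I)\}$. Each context $(b,i)\in[M]\times[n]$ has probability $\tau/T$. The remaining probability goes to a context with zero rewards.

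Environments are indexed by $\omega\in(\{\emptyset\}\cup([n]\times[\ell]))^M$. The mean reward at $(b,i)$ is $\mu^j$ if $\omega_b=(i,j)$, and $\mu^0$ otherwise. The class contains an optimal policy for each $\omega$. We prove the bound with constant $1/64$. If optima are not attained, sufficiently good allocations give $1/65$.

Include the learner's random seed in the history. Let $U_{b,i}\in\mathcal P$ be the average over $t$ of the vector $F(X_t)$ that the learner would choose, given its history, if $\xi_t$ were $(b,i)$. That context contributes $\tau\,\mathbb E\operatorname{gap}(U_{b,i})$ to the regret, where the gap is taken under its mean vector.

Draw the $\omega_b$ independently, equal to $\emptyset$ with probability $1/2$ and uniform on $[n]\times[\ell]$ otherwise. Fix a block $b$ and condition on the other blocks. Write $U_i=U_{b,i}$. Let $\mathbb P_0$ and $\mathbb P_{ij}$ be the laws of the history for $\omega_b=\emptyset$ and $\omega_b=(i,j)$. Put $\bar p=\frac1n\sum_i\mathbb E_0U_i\in\mathcal P$.

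If $\operatorname{gap}_{\mu^0}(\bar p)\ge r/4$, the block contributes at least $\tau nr/4\ge\tau D/4$ under $\mathbb P_0$.

Otherwise, let $E_i=\{\operatorname{gap}_{\mu^0}(U_i)\le r\}$. Markov's inequality gives $\frac1n\sum_i\mathbb P_0(E_i)\ge3/4$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})=\tau\sum_k\mathbb E_0[U_{i,k}]\,\mathrm{kl}(\mu_k^0,\mu_k^j).$$
The hypothesis, applied to $\bar p$, bounds the average of these divergences by $\tau I\le1/8$. By the inequalities of Pinsker and Jensen, the average of $\mathbb P_{ij}(E_i)$ is at least $1/2$. On $E_i$ we have $\operatorname{gap}_{\mu^j}(U_i)\ge D$. So the block contributes at least $\tau D/2$ on average over $(i,j)$.

In both cases, the block contributes at least $\tau D/8$ under the prior. Since $n\le2D/r$, the total is at least $M\tau D/8\ge\frac1{64}\min\{rT,MD/I\}$. ∎

**Lemma 3.** *For power curves there is $c_a\in(0,1]$ with the following property. For $\sigma\in(0,1]$, $0<r\le c_a\sigma$ and every integer $M\ge1$, some class of size at most $(2K\sigma/r)^M$ and diameter at most $\sigma^a$ forces regret at least*
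$$c_a\min\{rT,\ M(K\sigma/r)^a\}.$$

*Proof.* Every $p\in\mathcal P$ has $\sum_kp_k^{1/a}\le1$, and $V(\mu)=\|\mu\|_{1/(1-a)}$. Take $\mu^0=e_1/2$ and the $K-1$ alternatives $\mu^j=(e_1+\sigma^{1-a}e_j)/2$, for $j=2,\dots,K$. Their optimal allocations are $e_1$ and $(e_1+\sigma e_j)/(1+\sigma)$, which gives the diameter bound. With $c=2^{1-a}-1$, concavity gives
$$V(\mu^j)=\tfrac12(1+\sigma)^{1-a}\ge\tfrac12(1+c\sigma).$$

If $\operatorname{gap}_{\mu^0}(p)\le r$, then $1-p_1\le2r$, and so $\sum_{j\ge2}p_j^{1/a}\le2r/a$. For small enough $c_a$, it follows that
$$\operatorname{gap}_{\mu^j}(p)\ge\tfrac12\big(c\sigma-\sigma^{1-a}(2r/a)^a\big)\ge\tfrac{c\sigma}4=:D\ge r .$$
The average of $p_2,\dots,p_K$ is at most $(4r/(aK))^a$, and $\mathrm{kl}(0,\sigma^{1-a}/2)\le\sigma^{1-a}$. Apply Lemma 2 with $I=\sigma^{1-a}(4r/(aK))^a$. ∎

**Proof of Theorem 2.** Put $u=T/\log N$, $M_0=\log N/\log u$ and $Q=KT/M_0=Ku\log u$. The claimed rate is $M_0Q^{a/(1+a)}$. The assumption on $T$ gives $K\le u^{a/2}$ and makes $u$ large.

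For the upper bound, take $L=Q^{a/(1+a)}$. Then $L/K\ge u^{a/4}$. Both terms in Theorem 1 are thus at most $C_aM_0Q^{a/(1+a)}$.

For the lower bound, use Lemma 3 with $\sigma=1$ and $r=c_aKQ^{-1/(1+a)}\le c_a$. For large $u$ we have $2K/r\le Ku\le\min\{N,u^2\}$. So $M=\lfloor\log N/\log(Ku)\rfloor$ is admissible, and $M\ge M_0/4$. Finally, $rT=c_aM_0Q^{a/(1+a)}$ and $(K/r)^a\ge Q^{a/(1+a)}$. ∎

**Proof of the lower bound in Proposition 1.** Use Lemma 3 with $\sigma=M=1$ and $r=2K/N$, and note that $KT/N\ge N^a$. ∎

**Proof of Theorem 4.** The upper bound is Theorem 3 with $J=1$ and $\varepsilon_1=0$.

For the lower bound, assume $\Psi>20\log N$, and put $r=\Psi/(2T)>1/T$. Then $\Gamma(r)\log N\ge\Psi/2$. So some $(r,1)$-witness $(k,\mu,P,P')$ has value $W\ge\max\{10,\Psi/(4\log N)\}$. Let $q=q_k(\mu,r)$ and $h=4s/\delta<4$, so that
$$W=\frac\delta q\Big(1+\frac{4\mu_k}h\Big).$$

We first choose $\mu^0\ge0$ such that
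$$\operatorname{gap}_{\mu^0}(p)\le r\quad\Longrightarrow\quad p_k\le\min\{q,\ P_k-\delta/2\}.\tag{6}$$
If $q\le P_k-\delta/2$, take $\mu^0=\mu$. Otherwise $q>\delta/2$, and then $W\ge10$ forces $\mu_k>h$. In that case take $\mu^0=\mu-he_k$. If $\operatorname{gap}_{\mu^0}(p)\le r$, then
$$s\ge r\ge\langle\mu^0,P'-p\rangle\ge-s+h(p_k-P_k').$$
Hence $p_k\le P'_k+\delta/2=P_k-\delta/2<q$, which proves (6).

Now let $\mu^1=\mu+he_k$. Every $p$ as in (6) satisfies
$$\operatorname{gap}_{\mu^1}(p)\ge\langle\mu,P-p\rangle+h(P_k-p_k)\ge s .$$
The vectors $\mu^0/10$ and $\mu^1/10$ lie in $[0,\frac12]^K$ and differ only in coordinate $k$. By $\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}$, their divergence there is at most $h^2/(\mu_k+h)$. So Lemma 2 applies to them with $r/10$ in place of $r$, and with $D=s/10$ and $I=qh^2/(\mu_k+h)$. Moreover,
$$\frac DI=\frac\delta{40q}\Big(1+\frac{\mu_k}h\Big)\ge\frac W{160}.$$
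Since $\lceil s/r\rceil\le T$, we may take $M=\lfloor\log N/\log(T+1)\rfloor\ge1$. The regret is at least $\frac1{65}\min\{\Psi/20,\,MW/160\}\ge c\Psi/\log(T+1)$. ∎

## D Computing the modulus: proofs of Corollary 1 and Theorem 5

In this appendix, constants may depend on the curves, on $K$ and on $d$.

**Proof of Corollary 1.** For part 1, let $p^*$ be the completion vector of an optimal allocation for $\mu$. Strong concavity and the Lipschitz property give $\operatorname{gap}_\mu(p)\gtrsim\mu_k(p_k-p_k^*)^2$ on $F(\Delta_K)$. By Jensen's inequality, this extends to $\mathcal P$. So every witness has $s\gtrsim\mu_k\delta^2$, and also $q_k(\mu,r)\ge F_k(0)$. Hence $\Gamma$ is bounded, and Theorem 4 applies.

For part 2, concavity gives the linear inequality $p_1\le\frac{F_1'(0)}{F_2'(1)}(F_2(1)-p_2)$ on $F(\Delta_K)$, and hence on $\mathcal P$. Take $\mu=re_1+\frac14F_1(1)e_2$. If $\operatorname{gap}_\mu(p)\le r$, then $\mu_2(F_2(1)-p_2)\le2r$, so $q_1(\mu,r)\lesssim r$.

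For small $r$, the tuple $(1,\mu,F(e_1),F(e_2))$ is an $(r,1)$-witness with $\delta=F_1(1)$. Thus $1/r\lesssim\Gamma(r)\le2/r$ for small $r$. This gives $\Psi\asymp\sqrt{T\log N}$, and Theorem 4 applies. ∎

**Proof of Theorem 5, upper bound.** Let $\bar a=\max\{a,\frac12\}$. We claim that for $r\le\varepsilon\le1$,
$$\Gamma(r,\varepsilon)\lesssim\min\big\{1+\varepsilon r^{-a},\ (\varepsilon r^{-\bar a})^{1/(1-\bar a)}\big\}.\tag{7}$$

Fix a witness and write $q=q_k(\mu,r)$. The optimal completion probabilities are $p_i^*=(\mu_i/V(\mu))^{a/(1-a)}$, and $V(\mu)\le K$. Moving a fraction $r/K$ of the optimal allocation to task $k$ costs at most $r$. Therefore
$$q\ge(r/K)^a,\qquad q\ge p_k^*\ge(\mu_k/K)^{\bar a/(1-\bar a)}.$$

Since $\mu_ip_i^*=V(\mu)(p^*_i)^{1/a}$ and $\sum_ip_i^{1/a}\le1$, Lemma 1 gives, for $p\in\mathcal P$,
$$\operatorname{gap}_\mu(p)\ge\sum_{i:\mu_i>0}\mu_ip_i^*\,\phi(p_i/p_i^*)\ge\frac{1-a}2\cdot\frac{\mu_k(p_k-p_k^*)^2}{p_k^*+|p_k-p_k^*|}.$$
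One of $P_k,P_k'$ is at distance at least $\delta/2$ from $p_k^*$. So $s\gtrsim\mu_k\delta^2/(q+\delta)$, and the value of the witness is $O(1+\delta/q)$. This proves the first bound in (7).

Next, $\mu_k\varepsilon\ge r$ and $s\ge r$, so the value is at most $2\mu_k\varepsilon^2/(qr)$. Also
$$\mu_k/q\lesssim\mu_k^{-\frac{2\bar a-1}{1-\bar a}}\le(\varepsilon/r)^{\frac{2\bar a-1}{1-\bar a}}.$$
Together these prove the second bound in (7).

Use the first bound for $\varepsilon\in[r^{\bar a},1]$ and the second for $\varepsilon\in[r,r^{\bar a}]$. A power of $\varepsilon$ is maximized at an endpoint, so
$$\Gamma(r,\varepsilon)\,\varepsilon^{-d}\lesssim r^{-a}+r^{-\bar ad}+r^{1-d}\lesssim r^{-\kappa}.$$
Apply Theorem 3 with $r=T^{-1/(1+\kappa)}$, $\varepsilon_j=2^{-j}$ and $J=\lceil\log_2(1/r)\rceil$. It gives $R_T^\star(\Pi)\lesssim T^{\kappa/(1+\kappa)}\log^3T$. ∎

**Proof of Theorem 5, lower bound.** A class of diameter at most $\varepsilon$ with $\log|\Pi|\le\varepsilon^{-d}$ satisfies the entropy condition. For large $T$, we give such a class for each possible value of $\kappa$.

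*Case $\kappa=a$.* Use Lemma 3 with $M=1$, $r=T^{-1/(1+a)}$ and $\sigma^{-ad}=\log(2KT)$. The regret is at least of order $T^{a/(1+a)}(\log T)^{-1/d}$.

*Case $\kappa=ad$.* Use Lemma 3 with $\sigma=T^{-1/(1+ad)}$, $r=c_a\sigma$ and $M=\lfloor\sigma^{-ad}/\log(2K/c_a)\rfloor$. The regret is at least of order $T^{ad/(1+ad)}$.

*Case $\kappa=d/2$.* Let $h=T^{-1/(d+2)}$, $\mu^0=\frac14e_1+(\frac14-h)e_2$ and $\mu^1=\frac14e_1+(\frac14+h)e_2$. The function $z\mapsto V(\frac14e_1+ze_2)$ has positive second derivative near $\frac14$. So for some $c>0$ and all $p\in\mathcal P$,
$$\operatorname{gap}_{\mu^0}(p)+\operatorname{gap}_{\mu^1}(p)\ge V(\mu^0)+V(\mu^1)-V(\mu^0+\mu^1)\ge2ch^2 .$$
Lemma 2 applies with $r=D=ch^2$ and $I=O(h^2)$. The class has $2^M$ policies and diameter $O(h)$, so we may take $M\asymp h^{-d}$. The regret is at least of order $T^{d/(d+2)}$.

*Case $\kappa=d-1$.* Let $\xi_t=t$, and let $\Pi$ contain all maps from $[T]$ to the two allocations $(\frac12\pm h)e_1+(\frac12\mp h)e_2$. The class has $2^T$ policies and diameter $O(h)$, so we may take $h\asymp T^{-1/d}$.

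Draw each $G_t$ independently and uniformly from $\{e_1,e_2\}$. Every learner earns at most $2^{-a}$ per round in expectation. For every realized sequence, some policy earns $(\frac12+h)^a$ in every round. So some fixed sequence forces regret of order at least $hT\asymp T^{(d-1)/d}$. ∎
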